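# Minimax Rates for Distributed Best Subset Selection with Spare Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best subset selection is often run with fewer variables than the true model contains. The target is then the best predictor of the prescribed size $s$. We determine how well this target can be matched when $N=mn$ Gaussian observations on $p\ge N^5$ predictors are split over $m$ machines. The machines exchange $B\gtrsim mp\log^2N$ bits in any number of rounds, and the output may use $s+j$ variables. Put $n_B=\min\{N,n+B/p\}$. The minimax excess risk has a phase transition at $j\asymp s\sqrt{s\log p/n_B}$. Below the threshold it is $\sqrt{s\log p/n_B}$, so communication is worth no more than the raw observations it could carry. Above the threshold it falls by the factor $N/n_B$ to the pooled rate $s^2\log p/(jN)$. The $\ell_0$-constrained surrogate iteration of Lan, Lin and Wang attains both rates, with forwarded observations in its Hessian when $B$ is large. As a consequence, reproducing the pooled best subset takes order $Np$ bits, even when a sparse linear model is true.

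## 1 Introduction

### 1.1 Literature review

When data are held on many machines, the usual goal is to match the accuracy of the pooled sample while each machine sends only a few vectors. In sparse regression there are two standard ways to do this. One averages debiased local estimates (Lee et al., 2017; Battey et al., 2018). The other minimizes a surrogate loss that combines one machine's Hessian with the pooled gradient (Shamir et al., 2014; Wang et al., 2017; Jordan et al., 2019). Lan, Lin and Wang (2024) put an $\ell_0$ constraint on the surrogate. Their algorithm, DBESS, is run at every size $s=1,\dots,s_{\max}$. Their guarantee for a given size requires $s\ge s^*$, the true sparsity.

The runs with $s<s^*$ face a different problem: to find the best $s$ predictors when more than $s$ matter. There is no true support of that size to recover, and many distant subsets can be almost tied. Is the subset found by such a run as good as the one that pooled data would give? If it is not, can a better protocol or a few extra variables close the gap?

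Three lines of work come close to these questions.

The first concerns communication. Braverman et al. (2016) show that about $m\min(n,p)$ bits are needed for the pooled rate in a correctly specified sparse model. Surrogate methods already spend that much. Dagan and Shamir (2018) prove a bound quadratic in $p$ for finding one correlated pair of variables. Their Gaussian theorem requires $n\gtrsim p^6$, and they leave the characterization of other regimes open.

The second concerns sparse outputs. Price and Woodruff (2011) show that insisting on an exactly $s$-sparse output makes sparse recovery harder. The closest result to ours is by Mai et al. (2023). They hide a sparse spike in the design covariance and show that an oblivious linear sketch needs order $s\log(p/s)/\varepsilon^2$ rows for $(1+\varepsilon)$-approximate sparse regression. Their bound does not cover interactive or nonlinear messages.

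The third concerns the benefit of a larger output on a single machine. Selecting one element of a dictionary gives a slow rate (Rigollet and Tsybakov, 2012), while combining two gives a fast rate (Audibert, 2007; Dai et al., 2012). Greedy and thresholding methods likewise use extra coordinates to compete with the best $s$-sparse vector (Shalev-Shwartz et al., 2010; Jain et al., 2014; Liu and Barber, 2020).

None of these results says how extra variables trade against communication. We determine that trade-off up to constant factors.

### 1.2 Our Contributions

- First, we prove a lower bound for all interactive protocols. With too few spare variables, $B$ bits are worth only $B/p$ additional observations. The bound holds for well-conditioned Gaussian designs with a true model of size $3s$. Its proof rests on a covering lemma that holds simultaneously for every possible transcript.

- Second, we show that Stage 1 of DBESS reaches the pooled rate once it has order $s\sqrt{s\log p/n}$ spare variables. It needs no sparse model, signal condition or accurate initial value, and its active set need not stabilize.

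- Finally, the two bounds give the minimax rate, including its logarithmic factor. When $mp\log^2N\lesssim B\lesssim np$, multiplying the number of spare variables by a constant can divide the risk by order $m$. The pooled problem has no such jump.

### 1.3 Organization

Section 2 defines the problem and the algorithms. Section 3 states the assumptions and results. Section 4 works through an example, and Section 5 concludes. All proofs are in the supplement that follows the references.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathcal B_s=\{\theta\in\mathbb R^p:\|\theta\|_0\le s\}$. A set used as a subscript denotes restriction. The standard Gaussian measure on $\mathbb R^n$ is $\gamma_n$. Logarithms are natural, and
$$K=s\log p.$$
The constants $c,C>0$ depend only on the number $L$ in (A2) and may change from line to line. The symbols $\lesssim$ and $\asymp$ hide such constants.

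## 2 Methods

### 2.1 Problem Setup and Algorithm Framework

Machine $k\in\{1,\dots,m\}$ holds $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, collected in $(X_k,Y_k)$. The pooled data are $(X,Y)$, and $N=mn$. Put
$$f_k(\theta)=\frac1{2n}\|Y_k-X_k\theta\|^2,\qquad f=\frac1m\sum_kf_k,\qquad \Sigma_1=\frac1nX_1^\top X_1.$$
The risk and its best value at size $s$ are
$$R(\theta)=\mathbb E(y-x^\top\theta)^2,\qquad R_s=\min_{\theta\in\mathcal B_s}R(\theta).$$
An estimator has $j$ *spare variables* if it takes values in $\mathcal B_{s+j}$. Throughout, $0\le j\le s$.

In a *$B$-bit protocol* the machines write at most $B$ bits in total on a shared board. The board and public randomness determine who writes next. Each bit may depend on these and on the writer's data. Machine 1 then computes the output from the board, the randomness and its own data. Neither rounds nor computation are restricted.

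**Algorithm 1** (surrogate iteration with $j$ spare variables).

1. Set $H=\Sigma_1$ and $\theta_0=0$.
2. For $t=0,\dots,T-1$, machine 1 posts $\theta_t$ and each machine posts $\nabla f_k(\theta_t)$. With $g_t$ the average of these vectors, machine 1 computes
$$\theta_{t+1}\in\operatorname*{argmin}_{\theta\in\mathcal B_{s+j}}\ell_t(\theta),\qquad \ell_t(\theta)=g_t^\top(\theta-\theta_t)+\tfrac12(\theta-\theta_t)^\top H(\theta-\theta_t).\tag{2.1}$$
3. Output $\theta_T$.

**Remark 2.1.** This is Stage 1 of Lan, Lin and Wang (2024), run at size at most $s+j$ for a fixed number of rounds. As in their Algorithm 1, each subproblem is solved exactly. We make no claim about running time.

### 2.2 Why Spare Variables Help

The loss need not grow away from its minimizer over $\mathcal B_s$, because a distant subset may be tied with it. Spare variables restore this growth. The next lemma uses the gain from one greedy step, as in Shalev-Shwartz et al. (2010). Put
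$$\alpha=\frac{j}{192L^3s}.$$

**Lemma 2.1.** *Let $\ell$ be a quadratic with Hessian $H$. Suppose all principal submatrices of $H$ of order at most $3s$ have eigenvalues in $[1/(2L),2L]$. If $u$ minimizes $\ell$ over $\mathcal B_{s+j}$, then*
$$\ell(u)\le\ell(z)-\alpha\|u-z\|^2\quad\text{for all }z\in\mathcal B_s.$$

Once $\alpha$ exceeds the error in the Hessian, that error affects only the speed of the iteration. Write $F=R/2$ and $\Sigma=\mathbb Exx^\top$.

**Lemma 2.2.** *Assume (A2) below. Let $\theta_0=0$, and let $\theta_t$ follow (2.1) for some symmetric $H$ and some vectors $g_t$. Suppose that $0<\delta\le1/(40L)$, $\zeta\le1/10$, and:*

*(i) every principal submatrix of $H-\Sigma$ of order at most $5s$ has norm at most $\delta$;*

*(ii) whenever $\|\theta_t\|\le4L$, we have $\|(g_t-\nabla F(\theta_t))_S\|\le\zeta$ for all $S\supseteq\operatorname{supp}\theta_t$ with $|S|\le5s$.*

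*Then $\|\theta_t\|\le4L$ for all $t$, and for every $T\ge1$,*
$$R(\theta_T)-R_s\le6L\zeta+36L^2\delta.$$
*If also $\alpha\ge32\delta$, then*
$$R(\theta_T)-R_s\le\frac{11\zeta^2}{\alpha}+2L\Big(\frac{16\delta}{\alpha}\Big)^{2T}.$$

### 2.3 Working within a Bit Budget

Bits that are not needed for gradients can be spent on a better Hessian. Let $c_1>0$ be a small constant.

**Algorithm 2** ($B$-bit version).

1. Put $n'=\min\{N,\lfloor c_1B/p\rfloor\}$. If $n'\le n$, set $H=\Sigma_1$.
2. Otherwise, draw public independent variables $V_{il}$, uniform on $[-\frac12,\frac12]$. For $i\le n'$ and $l\le p$, the owner of observation $i$ posts the integer $\operatorname{round}(x_{il}+V_{il})$ in signed unary code. Machine 1 sets
$$\tilde x_{il}=\operatorname{round}(x_{il}+V_{il})-V_{il},\qquad H=\frac1{n'}\sum_{i\le n'}\tilde x_i\tilde x_i^\top-\frac1{12}I.$$
3. Run Algorithm 1 with this $H$ and $T=\lceil\log N\rceil$. Round every posted number to the nearest multiple of $1/N$, and send it in a self-delimiting binary code.
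4. If the budget runs out or a subproblem has no minimizer, output $0$.

## 3 Theoretical Properties

### 3.1 Assumptions

**(A1) Sampling.** The observations are independent copies of a centered Gaussian vector $(x,y)$.

**(A2) Sparse eigenvalues.** Every principal submatrix of $\operatorname{Cov}(x,y)$ of order at most $5s+1$ has eigenvalues in $[1/L,L]$, where $L\ge30$ is fixed.

**(A3) Local sample size.** We have $2\le s\le p/5$ and $n\ge C_1s\log p$, for a large enough constant $C_1$.

**(A4) Dimension.** We have $p\ge N^5$.

Let $\mathcal P$ be the class of laws satisfying (A1) and (A2). The regression of $y$ on $x$ need not be sparse. Condition (A2) is a population form of the spectral condition used for DBESS, and it also fixes the scale of $y$. Condition (A4) is used only in the lower bounds. Some condition of this kind is needed, since for small $p$ the machines can afford to send their Gram matrices. We have not optimized the exponent.

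Define the minimax excess risk $\mathcal E(j,B)$ as the infimum of all $\varepsilon\ge0$ for which some $B$-bit protocol with output $\hat\theta\in\mathcal B_{s+j}$ satisfies
$$\mathbb P\{R(\hat\theta)\le R_s+\varepsilon\}\ge3/4\quad\text{for every law in }\mathcal P.$$

### 3.2 Statistical Guarantees

We begin with the surrogate iteration.

**Theorem 3.1.** *Assume (A1)–(A3). With probability at least $1-2p^{-s}$, Algorithm 1 satisfies the following for all $T\ge1$.*

*(a) For every $j$, $\;R(\theta_T)-R_s\le C\sqrt{K/n}$.*

*(b) If $j\ge Cs\sqrt{K/n}$, then*
$$R(\theta_T)-R_s\le C\,\frac{sK}{jN}+C\,4^{-T}.$$

*If $B\ge Cmp\log^2N$, then Algorithm 2 satisfies (a) and (b) with probability at least $3/4$, with $n$ replaced by $n_B=\min\{N,n+B/p\}$ and without the term $4^{-T}$.*

The bound in (a) does not improve with the number of machines. The next theorem shows that no protocol with the same budget does better.

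**Theorem 3.2.** *Assume (A3) and (A4). For $B\ge0$, put*
$$\lambda_*=\sqrt{\frac{s\log p}{n+m+B/p}},$$
*and let $j\le cs\lambda_*$. For every $B$-bit protocol with output $\hat\theta\in\mathcal B_{s+j}$, there is a law in $\mathcal P$ under which, with probability at least $3/4$,*
$$\min\{R(\theta):\operatorname{supp}\theta\subseteq\operatorname{supp}\hat\theta\}\ge R_s+c\lambda_*.$$
*Under this law $y=x^\top\theta^*+\epsilon$, where $\epsilon\sim N(0,1)$ is independent of $x$ and $\theta^*$ has exactly $3s$ nonzero entries, all equal.*

In the hard instance, most predictors are noisy proxies of the signal. All sets of $s$ proxies would be tied, except that the noises of two hidden groups partly cancel. One group acts as a key, and the other is one of $p^{\Theta(s)}$ possible partners. A transcript carries only about $B/p$ bits on a typical key. Lemma A.2 shows that, with so little information, the mixture over partners cannot be told from independent noise.

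Our second lower bound is a standard Fano argument and places no limit on communication.

**Theorem 3.3.** *Assume (A3) and (A4). For every estimator $\hat\theta\in\mathcal B_{s+j}$ computed from the pooled data, there is a law in $\mathcal P$ under which, with probability at least $3/4$,*
$$R(\hat\theta)-R_s\ge c\min\Big\{\sqrt{\frac KN},\ \frac{sK}{jN}\Big\}.$$
*The second entry is read as $+\infty$ when $j=0$.*

Theorem 3.1 with one machine shows that this is the pooled minimax rate. Combining the three theorems gives our main result.

**Theorem 3.4.** *Assume (A3), (A4) and $B\ge Cmp\log^2N$. Put $j^*=s\sqrt{s\log p/n_B}$. Then*
$$\mathcal E(j,B)\asymp\begin{cases}\sqrt{\dfrac{s\log p}{n_B}},&0\le j\le cj^*,\\[3mm]\dfrac{s^2\log p}{jN},&Cj^*\le j\le s.\end{cases}$$

At $j\asymp j^*$ the two expressions differ by the factor $N/n_B$, which is of order $m$ when $B\lesssim np$. The case $j=0$ also gives the cost of computing the pooled solution.

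**Corollary 3.5.** *Assume (A3), (A4) and $m,n\ge C$. Suppose a protocol returns the support of $\operatorname{argmin}_{\mathcal B_s}f$ with probability at least $1/2$, under every law in $\mathcal P$ with a $3s$-sparse regression vector. Then $B\ge cNp$.*

## 4 A Worked Example

Take $s=m=n^{1/2}$, $p=n^8$ and the usual budget $B\asymp mp\log^2N$. Up to logarithms the threshold is $j^*=n^{1/4}$, a vanishing fraction of $s$. Table 1 evaluates the rates of Section 3. It is not a simulation.

**Table 1.** Minimax excess risk, with logarithms omitted.

| Spare variables $j$ | Machine 1 alone | Best $B$-bit protocol | Pooled data |
|---|---|---|---|
| $0$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/2}$ |
| $n^{1/8}$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-5/8}$ |
| $n^{3/8}$ | $n^{-3/8}$ | $n^{-7/8}$ | $n^{-7/8}$ |
| $n^{1/2}$ | $n^{-1/2}$ | $n^{-1}$ | $n^{-1}$ |

Below the threshold the network does no better than one machine. Above it the network does as well as the pooled sample.

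## 5 Conclusion

When the requested model is smaller than the true one, selecting the best subset at pooled accuracy can cost as many bits, in order, as the data have entries. Order $s\sqrt{s\log p/n}$ spare variables bring this cost down to a logarithmic number of gradient rounds. For budgets up to $np$ bits, no smaller order suffices.

Three questions remain open. We have not located the transition inside the window $[cj^*,Cj^*]$. The lower bound does not cover $p$ comparable to $n$. We also do not know whether a polynomial-time solver, such as splicing, can replace exact minimization with equally few spare variables.

---

# Supplement

## A Proofs of Lemmas

### A.1 Proof of Lemma 2.1

The vector $u-z$ is $3s$-sparse. Since $\ell(u)\le\ell(z)$,
$$-\nabla\ell(z)^\top(u-z)\ge\tfrac12(u-z)^\top H(u-z)\ge\frac{\|u-z\|^2}{4L}.$$
So the $3s$ entries of $\nabla\ell(z)$ of largest magnitude have norm at least $\|u-z\|/(4L)$. Let $h$ keep the $j$ largest entries and set the rest to zero. Then $\|h\|^2\ge j\|u-z\|^2/(48L^2s)$. The point $z-h/(2L)$ lies in $\mathcal B_{s+j}$, so
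$$\ell(u)\le\ell\Big(z-\frac h{2L}\Big)\le\ell(z)-\frac{\|h\|^2}{4L}\le\ell(z)-\alpha\|u-z\|^2.\qquad\square$$

### A.2 Proof of Lemma 2.2

Let $z\in\mathcal B_s$ attain $R_s$. Put
$$r_t=\|\theta_t-z\|,\qquad e_t=F(\theta_t)-F(z),\qquad b_t=\zeta+\delta(r_t+r_{t+1}).$$
By (A2), $\|\theta\|^2\le2LF(\theta)$ on $\mathcal B_{2s}$, and $F(z)\le F(0)\le L/2$. Hence $r_0=\|z\|\le L$.

*Two inequalities.* For any $\theta,\theta'$, the difference $[F(\theta)-F(\theta')]-[\ell_t(\theta)-\ell_t(\theta')]$ equals
$$(\theta-\theta')^\top\Big[\nabla F(\theta_t)-g_t+(\Sigma-H)\Big(\frac{\theta+\theta'}2-\theta_t\Big)\Big].$$
Suppose $r_t\le3L$, so that (ii) applies. The supports of $z,\theta_t,\theta_{t+1}$ cover at most $5s$ coordinates. Take $\theta=\theta_{t+1}$. With $\theta'=z$ and Lemma 2.1 we get
$$e_{t+1}\le-\alpha r_{t+1}^2+r_{t+1}b_t.\tag{A.1}$$
With $\theta'=\theta_t$ and $\ell_t(\theta_{t+1})\le\ell_t(\theta_t)$ we get
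$$e_{t+1}\le e_t+(r_t+r_{t+1})b_t.\tag{A.2}$$

*Boundedness.* By (A.1),
$$r_{t+1}^2\le4LF(\theta_{t+1})+2L^2\le4L^2+4Lr_{t+1}b_t\le4L^2+0.7Lr_{t+1}+0.1r_{t+1}^2.$$
This forces $r_{t+1}\le3L$. By induction, $r_t\le3L$ and $\|\theta_t\|\le4L$ for all $t$. Then (A.1) gives $2e_T\le6L(\zeta+6L\delta)$, which is the first bound.

*Contraction.* Let $\omega=(16\delta/\alpha)^2\le1/4$. Adding $1-\omega$ times (A.1) to $\omega$ times (A.2) gives
$$e_{t+1}\le\omega e_t-\tfrac34\alpha r_{t+1}^2+(r_{t+1}+\omega r_t)b_t.$$
Put $w=r_{t+1}+\sqrt\omega\,r_t$. Then $b_t\le\zeta+\alpha w/16$, so the last term is at most
$$w\zeta+\frac{\alpha w^2}{16}\le\frac{4\zeta^2}\alpha+\frac{\alpha w^2}8\le\frac{4\zeta^2}\alpha+\frac\alpha4\big(r_{t+1}^2+\omega r_t^2\big).$$
Thus $\Phi_t=e_t+\alpha r_t^2/2$ satisfies $\Phi_{t+1}\le\omega\Phi_t+4\zeta^2/\alpha$. Since $\Phi_0\le L$, we obtain $2e_T\le2L\omega^T+11\zeta^2/\alpha$. $\square$

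### A.3 Two Covering Lemmas

Write $v\in\mathbb R^N$ as $(v^{(1)},\dots,v^{(m)})$, with one block in $\mathbb R^n$ per machine. A *product density* is a function $\phi(v)=\prod_k\phi_k(v^{(k)})$ in which each $\phi_k$ is a probability density with respect to $\gamma_n$. Put $\operatorname{Ent}\phi=\int\phi\log\phi\,d\gamma_N$. Let $\mathcal F_b$ be the set of product densities bounded by $e^b$. Each factor of such a density is also bounded by $e^b$, because every factor has supremum at least one.

The two lemmas below are in the spirit of Wyner's (1975) soft covering lemma. They must hold uniformly over product densities, because the protocol sees the covering points.

With $G$ standard Gaussian, define $U_\rho\phi(w)=\mathbb E\phi(\rho w+\sqrt{1-\rho^2}\,G)$. We use three known facts, in which the $\varepsilon$'s are independent random signs.

- **Hypercontractivity** (Nelson, 1973). In Gaussian space, $\|U_\rho g\|_{b}\le\|g\|_{a}$ if $1<a\le b$ and $\rho^2\le(a-1)/(b-1)$.
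- **Vector contraction** (Maurer, 2016). If $\psi:\mathbb R^m\to\mathbb R$ is $D$-Lipschitz, then for any class of $\mathbb R^m$-valued maps $g$ and any points $w_l$,
$$\mathbb E\sup_g\sum_l\varepsilon_l\psi(g(w_l))\le\sqrt2\,D\;\mathbb E\sup_g\sum_{l,k}\varepsilon_{lk}g_k(w_l).$$
- **Balls.** Euclidean balls in $\mathbb R^n$ have VC dimension $n+1$ (Dudley, 1979). Hence $\mathbb E\sup_{\text{balls }O}\sum_{l\le r}\varepsilon_l1_O(w_l)\le C\sqrt{nr}$ for any points $w_l$ (Vershynin, 2018, Section 8.3).

**Lemma A.1.** *Let $Z_1,\dots,Z_r$ be independent with law $\gamma_N$. Let $\rho>0$ satisfy $\rho^2\le1/600$, let $b,M>0$, and put $\Lambda=e^{600\rho^2(b+n)}$. Then*
$$\mathbb E\sup_{\phi\in\mathcal F_b}\Big[1-\frac1r\sum_{l=1}^rU_\rho\phi(Z_l)\Big]\le\frac{2m\Lambda}{M^{16}}+CM^2m^{3/2}\sqrt{\frac nr}.$$

*Proof.* The supremum is measurable, since $\phi\mapsto U_\rho\phi(w)$ is continuous on the separable space $L^1(\gamma_N)$.

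*Step 1: moments.* On $\mathbb R^n$, the operator $U_\rho$ has the symmetric kernel
$$\kappa_\rho(v,w)=(1-\rho^2)^{-n/2}\exp\Big(\frac{\|v\|^2}2-\frac{\|v-\rho w\|^2}{2(1-\rho^2)}\Big)$$
with respect to $\gamma_n$. For $\sigma\le1/2$, the semigroup property gives
$$\|\kappa_\sigma(v,\cdot)\|_2^2=\kappa_{\sigma^2}(v,v)=(1-\sigma^4)^{-n/2}e^{\sigma^2\|v\|^2/(1+\sigma^2)}\le e^{\sigma^2(n+\|v\|^2)}.$$
Since $\kappa_\rho(v,\cdot)=U_{1/4}\kappa_{4\rho}(v,\cdot)$, hypercontractivity gives
$$\|\kappa_\rho(v,\cdot)\|_{17}^{17}\le e^{136\rho^2(n+\|v\|^2)}.$$
Let $\phi\in\mathcal F_b$. We have $\int\phi_k\,e^{\|v\|^2/4}d\gamma_n\le e^b2^{n/2}$ and $544\rho^2\le1$. By Jensen's inequality,
$$\iint\phi_k(v)\,\kappa_\rho(v,w)^{17}\,d\gamma_n(v)\,d\gamma_n(w)\le e^{136\rho^2n}\big(e^b2^{n/2}\big)^{544\rho^2}\le\Lambda.\tag{A.3}$$
Hypercontractivity on $\mathbb R^N$ also gives
$$\|U_\rho\phi\|_{17}^{17}\le\|\phi\|_{1+16\rho^2}^{17}\le e^{272\rho^2b}\le\Lambda.\tag{A.4}$$

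*Step 2: truncation.* Define
$$g_k(w)=\int\phi_k(v)\min\{\kappa_\rho(v,w^{(k)}),M\}\,d\gamma_n(v),\qquad \psi(t)=\min\Big\{\prod_kt_k,\ Mt_1,\dots,Mt_m\Big\}.$$
Then $U_\rho\phi\ge\prod_kg_k\ge\psi(g)$. Under $\gamma_N$ the $g_k$ are independent. Since $(t-M)_+\le t^{17}/M^{16}$ for $t\ge0$, (A.3) gives $1-\Lambda M^{-16}\le\mathbb Eg_k\le1$. Moreover,
$$\prod_kg_k-\psi(g)\le\sum_kg_k\Big(\prod_{k'\ne k}g_{k'}-M\Big)_+.$$
Each summand has mean at most $\Lambda M^{-16}$, by (A.4) applied to $\prod_{k'\ne k}\phi_{k'}\in\mathcal F_b$. Hence $\mathbb E\psi(g)\ge1-2m\Lambda M^{-16}$.

*Step 3: uniformity.* On $[0,\infty)^m$, the function $\psi$ is $M$-Lipschitz in each coordinate. It is therefore $M\sqrt m$-Lipschitz, and it extends to $\mathbb R^m$ with the same constant. Next,
$$g_k(w)=\int\!\!\int_0^M1\{\kappa_\rho(v,w^{(k)})>t\}\,dt\;\phi_k(v)\,d\gamma_n(v).$$
The superlevel sets of $\kappa_\rho(v,\cdot)$ are balls, possibly empty. So $g_k/M$ is a mixture of indicators of balls in $\mathbb R^n$. Symmetrization, vector contraction and the bound for balls give
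$$\mathbb E\sup_\phi\Big[\mathbb E\psi(g)-\frac1r\sum_l\psi(g(Z_l))\Big]\le\frac2r\cdot\sqrt2\,M\sqrt m\cdot m\cdot CM\sqrt{nr}.$$
Together with Step 2, this proves the lemma. $\square$

**Lemma A.2.** *Let $Z_{a,l}$, for $a\le d$ and $l\le r$, be independent with law $\gamma_N$. Let $\beta\ge n$, and let $\rho>0$ satisfy $\rho^2\le1/1200$ and $d\rho^2\le1/2$. Given $Z$, let $\nu$ be the law of*
$$\rho\sum_{a=1}^dZ_{a,J_a}+\sqrt{1-d\rho^2}\,G,$$
*where $G\sim\gamma_N$ and the uniform indices $J_a\in\{1,\dots,r\}$ are independent. There is $\eta=\eta(Z)\ge0$ such that, simultaneously for all product densities $\phi$,*
$$\int\phi\,d\nu\ge1-\eta-\frac{2\operatorname{Ent}\phi+5m}\beta.$$
*For every $M>0$,*
$$\mathbb E\eta\le d\Big(\frac{2me^{3600\rho^2\beta}}{M^{16}}+CM^2m^{3/2}\sqrt{\frac nr}+e^{-\beta}\Big).$$

*Proof.* Put $\sigma_a=\sqrt{1-a\rho^2}$ and $\rho_a=\rho/\sigma_{a-1}$, so that $\rho_a^2\le2\rho^2$. Let $\eta_a\in[0,1]$ be the supremum in Lemma A.1 for the points $(Z_{a,l})_{l\le r}$, the correlation $\rho_a$ and $b=2\beta$. Set $\eta=\sum_a(\eta_a+e^{-\beta})$. Lemma A.1 gives the bound on $\mathbb E\eta$.

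*Bounded densities.* Let $\phi\in\mathcal F_\beta$. With $Z$ fixed, define
$$h_a=\mathbb E_{J,G}\,\phi\Big(\rho\sum_{a'\le a}Z_{a',J_{a'}}+\sigma_aG\Big),$$
so that $h_0=1$ and $h_d=\int\phi\,d\nu$. For any $w\in\mathbb R^N$, the function $\chi(v)=\phi(w+\sigma_{a-1}v)$ is a product over machines and is bounded by $e^\beta$. If its Gaussian mean $\bar\chi$ is at least $e^{-\beta}$, then $\chi/\bar\chi\in\mathcal F_{2\beta}$. So in every case,
$$\frac1r\sum_l\mathbb E_G\,\phi(w+\rho Z_{a,l}+\sigma_aG)=\frac1r\sum_lU_{\rho_a}\chi(Z_{a,l})\ge(1-\eta_a)\bar\chi-e^{-\beta}.$$
Averaging over $w=\rho\sum_{a'<a}Z_{a',J_{a'}}$ gives $h_a\ge(1-\eta_a)h_{a-1}-e^{-\beta}$. By induction, $\int\phi\,d\nu\ge1-\eta$.

*General densities.* Assume $\operatorname{Ent}\phi<\infty$. Draw $v$ from $\phi\,d\gamma_N$ and put $D_k=\lceil\log_+\phi_k(v^{(k)})\rceil$. Since $-t\log t\le1/e$, we have $\sum_k\mathbb ED_k\le\operatorname{Ent}\phi+2m$. Comparison with the geometric law $2^{-i-1}$ shows that the Shannon entropy of $D_k$ is at most $\mathbb ED_k+1$.

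Let $\pi$ be the law of $D=(D_1,\dots,D_m)$. Conditioning on $D$ writes $\phi$ as a $\pi$-mixture of product densities. The component indexed by $D$ is bounded by $e^{b(D)}$, where
$$b(D)=\sum_kD_k+\log\frac1{\pi(D)},\qquad \mathbb E\,b(D)\le2\operatorname{Ent}\phi+5m.$$
By Markov's inequality, the components outside $\mathcal F_\beta$ have total weight at most $(2\operatorname{Ent}\phi+5m)/\beta$. The bounded case applies to all the others. $\square$

## B Proofs of Theorems

### B.1 Proof of Theorem 3.1

We use the following consequence of Vershynin (2018, Theorem 4.6.1) and a union bound over at most $e^{CK}$ coordinate sets. Take $n_0\ge K$ independent copies of a centered vector in dimension at most $p+1$. Suppose its marginals of dimension at most $5s+1$ have sub-Gaussian norm at most $C$ and covariance eigenvalues in $[c,C]$. Then, with probability at least $1-p^{-s}$, all corresponding sample second-moment matrices are within $C\sqrt{K/n_0}$ of their means in operator norm.

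*Algorithm 1.* Apply this to machine 1 and to the pooled sample. The first application gives condition (i) of Lemma 2.2 with $\delta=C\sqrt{K/n}$. The vector $\nabla f(\theta)-\nabla F(\theta)$ consists of the first $p$ entries of the pooled error matrix applied to $(\theta,-1)$. So the second application gives condition (ii) with $\zeta=C\sqrt{K/N}$. By (A3), $\delta$ and $\zeta$ are small enough. The condition $\alpha\ge32\delta$ reads $j\ge Cs\sqrt{K/n}$. Lemma 2.2 now gives (a) and (b).

*Accuracy of Algorithm 2.* The errors $\tilde x_{il}-x_{il}$ are independent, uniform on $[-\frac12,\frac12]$, and independent of the data (Gray and Stockham, 1993). So $\tilde x$ has covariance $\Sigma+I/12$, and the concentration bound applies to it. Since $\max(n,n')\ge cn_B$, condition (i) holds with $\delta=C\sqrt{K/n_B}$.

Let $\tilde\theta_t$ be the rounded iterate. Rounding does not enlarge its support. On the pooled concentration event, the two roundings change $(g_t)_S$ by at most $(2L\sqrt{2s}+\sqrt{5s})/N$. So (ii) still holds with $\zeta=C\sqrt{K/N}$. Also $4^{-T}\le1/N$, which is absorbed by the first term in (b).

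*Cost of Algorithm 2.* Lemma 2.2 bounds the iterates. On the same event, Cauchy–Schwarz then bounds entry $l$ of every posted gradient by
$$n^{-1}\|X_{\cdot l}\|\,\|X\tilde\theta_t-Y\|+N^{-1}\le Cm.$$
So each posted number takes $C\log N$ bits, and step 3 uses at most $Cmp\log^2N\le B/2$ bits. Step 2 uses at most $Cn'p$ bits in expectation. For small $c_1$, it exceeds $B/2$ with probability at most $1/10$. The total failure probability is at most $2p^{-s}+1/10<1/4$. $\square$

### B.2 Proof of Theorem 3.2

By (A3) and (A4), $p$ exceeds any required absolute constant.

*Step 1: a sparse model with proxies.* Let $x_1,\dots,x_{3s},\epsilon$ be independent standard Gaussians. Put
$$h=\frac1{\sqrt{3s}}\sum_{l\le3s}x_l,\qquad y=h+\epsilon,\qquad x_l=\frac h{\sqrt s}+\xi_l\quad(l>3s).$$
Here $\xi\sim N(0,\Gamma)$ is independent of $(x_1,\dots,x_{3s},\epsilon)$, and $\frac12I\preceq\Gamma\preceq\frac32I$. Call the predictors with $l>3s$ proxies.

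These laws satisfy (A2). Indeed, for a set $S$ of at most $6s$ proxies, the vector $(x_1,\dots,x_{3s},y,x_S)$ is the image of $(x_1,\dots,x_{3s},\epsilon,\xi_S)$ under a matrix $I+ba^\top$. Here $\|a\|=1$, $a\perp b$ and $\|b\|^2\le7$. This matrix and its inverse $I-ba^\top$ have norm at most $1+\sqrt7$, and $2(1+\sqrt7)^2<30$.

Consider a support made of $t\le2s$ true predictors and a set $S$ of proxies. By Gaussian conditioning, the least risk on this support is $1+1/Q$, where
$$Q=\frac{3s}{3s-t}+\frac1s\mathbf 1^\top(\Gamma_{SS})^{-1}\mathbf 1,\qquad\text{and}\qquad\frac{3s}{3s-t}\le1+\frac ts.\tag{B.1}$$

*Step 2: hiding a better subset.* Let $d$ be a power of two with $s/4<d\le s/2$. Put $q=2d\lfloor p/(8d)\rfloor$, so that $p/5\le q\le p/4$. Choose two disjoint groups of $q$ proxies.

Split the first group into blocks of size $2d$. On each block place the normalized rows of a Sylvester–Hadamard matrix. This gives an orthonormal basis $u_1,\dots,u_q$ for the coordinates of the first group. Each $u_i$ lives on one block and has at least $d$ entries equal to $+(2d)^{-1/2}$.

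Split the second group into $d$ classes of size $r=q/d$. For a choice $J$ of one proxy from each class, let $v_J$ be the indicator vector of these proxies divided by $\sqrt d$. Set
$$\beta=100\Big(n+m+\frac Bp\Big),\qquad\rho^2=\frac{\log p}{36000\beta},\qquad\lambda=\rho\sqrt d.$$
Then $\lambda\asymp\lambda_*$ and $\lambda\le1/2$, and the conditions of Lemma A.2 hold. Let $P_0$ be the law with $\Gamma=I$. Let $P_{iJ}$ be the law with
$$\Gamma=I-\lambda\big(u_iv_J^\top+v_Ju_i^\top\big).$$

Under $P_{iJ}$, let $S$ consist of $d$ positive coordinates of $u_i$, the $d$ proxies in $J$, and $s-2d$ proxies outside both groups. Then
$$\mathbf 1^\top\Gamma_{SS}\mathbf 1=s-\sqrt2\,\lambda d\le s(1-\lambda/3).$$
Cauchy–Schwarz gives $\mathbf 1^\top(\Gamma_{SS})^{-1}\mathbf 1\ge s/(1-\lambda/3)$. So this support of size $s$ has $Q\ge2+\lambda/3$.

A support of size at most $s+j$ that misses the block of $u_i$ has $\Gamma_{SS}=I$. By (B.1), it has $Q\le2+j/s$. If $j\le s\lambda/6$, its least risk therefore exceeds $R_s$ by at least
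$$\frac1{2+\lambda/6}-\frac1{2+\lambda/3}\ge\frac\lambda{30}.$$
Let $E_i$ be the event that $\operatorname{supp}\hat\theta$ meets the block of $u_i$. It remains to find $(i,J)$ with $P_{iJ}(E_i)\le1/4$.

*Step 3: a typical key is little known.* Define the key $A_i\in\mathbb R^N$ as the vector of values of $-u_i^\top\xi$ over the $N$ observations. Let $W$ collect the public randomness and the sampled values of $x_1,\dots,x_{3s}$, of $\epsilon$, and of $\xi$ outside the first group. In particular, $W$ contains the noise columns $Z_{a,l}\in\mathbb R^N$ of the second group. Each machine's data are a function of $W$ and of its own rows of the keys.

Under $P_0$, the keys are independent with law $\gamma_N$ and are independent of $W$. Under $P_{iJ}$, the only change is that
$$A_i=\rho\sum_aZ_{a,J_a}+\sqrt{1-d\rho^2}\,G.$$
Let $\bar P_i$ be the average of $P_{iJ}$ over $J$. Its density with respect to $P_0$ is $(d\nu/d\gamma_N)(A_i)$, with $\nu$ as in Lemma A.2.

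Let machine 1 append the support of $\hat\theta$ to the board, and call the resulting transcript $\Pi$. It has at most $B+p$ bits. As in the direct-sum argument of Garg et al. (2014), independence of the keys under $P_0$ gives
$$\frac1q\sum_iI(A_i;\Pi\mid W)\le\frac{(B+p)\log2}q\le3.5\Big(\frac Bp+1\Big).\tag{B.2}$$

*Step 4: the transcript cannot detect the partners.* Given $W$, the set of inputs that produce a given transcript is a product over machines. So under $P_0$, the conditional law of $A_i$ given $(W,\Pi)$ has a product density $\phi$. It satisfies $\mathbb E_0\operatorname{Ent}\phi=I(A_i;\Pi\mid W)$. The likelihood ratio of $(W,\Pi)$ under $\bar P_i$ against $P_0$ is $\int\phi\,d\nu$.

The density $\phi$ depends on $Z$, but Lemma A.2 holds for all product densities at once. Hence
$$\bar P_i(E_i)-P_0(E_i)\le\mathbb E_0\Big(1-\int\phi\,d\nu\Big)_+\le\mathbb E\eta+\frac{2I(A_i;\Pi\mid W)+5m}\beta.$$
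By (B.2), the last term averages over $i$ to at most $(7B/p+12m)/\beta\le0.12$.

To bound $\mathbb E\eta$, take $M=p^{1/40}$. We have $e^{3600\rho^2\beta}=p^{1/10}$, $r\ge p/(5d)$, $d\le n$ and $N\le p^{1/5}$. Therefore
$$\mathbb E\eta\le2Np^{1/10-2/5}+CN^2p^{1/20-1/2}+ne^{-100n}\le Cp^{-1/20}+e^{-100}\le0.05.$$

Finally, the output meets at most $2s$ blocks, and each block carries $2d\le s$ of the vectors $u_i$. So $q^{-1}\sum_iP_0(E_i)\le10s^2/p\le0.05$. The average of $P_{iJ}(E_i)$ over $(i,J)$ is thus at most $0.22$, and some pair has $P_{iJ}(E_i)\le1/4$. $\square$

### B.3 Proof of Theorem 3.3

Put
$$\tau=\sqrt{\frac{\log p}{16N}},\qquad\mu=\min\Big\{\frac{s\tau}{2j},\frac1{2\sqrt s}\Big\}.$$
Then $\mu+\tau\le s^{-1/2}$. For a set $V$ of $s$ indices, let
$$x_l=(\mu+\tau1\{l\in V\})\,y+\xi_l,$$
where $y$ and the $\xi_l$ are independent standard Gaussians. The argument in Step 1 of Section B.2 shows that (A2) holds. The least risk on a support $S$ is $1/Q(S)$, where
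$$Q(S)=1+\sum_{l\in S}(\mu+\tau1\{l\in V\})^2.$$
If $|S|\le s+j$ and $|S\cap V|<s/2$, then
$$Q(V)-Q(S)\ge s\mu\tau-j\mu^2\ge s\mu\tau/2.$$
Since $Q(V)\le2$, the excess risk is at least $s\mu\tau/8$. This has the order stated in the theorem.

Draw $V$ uniformly, and let $E=\{|\operatorname{supp}\hat\theta\cap V|\ge s/2\}$. Under the reference law with $\tau=0$ and the same $\mu$, the data are independent of $V$. There $E$ has probability at most $4^s(s/p)^{s/2}\le p^{-s/4}$. The Kullback–Leibler divergence of the true joint law from the reference law is $Ns\tau^2/2$. Data processing gives
$$\mathbb P(E)\le\frac{Ns\tau^2/2+\log2}{(s/4)\log p}\le\frac14.$$
So some fixed $V$ has $\mathbb P(E)\le1/4$. $\square$

### B.4 Proof of Theorem 3.4

Both upper bounds follow from Theorem 3.1 for Algorithm 2.

Let $j\le cj^*$. If $n+B/p\le N$, then $m\le B/p$ gives $\lambda_*\asymp\sqrt{K/n_B}$, and Theorem 3.2 applies. Otherwise $n_B=N$, and the minimum in Theorem 3.3 is $\sqrt{K/N}$.

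Let $j\ge Cj^*$. Then $j\ge s\sqrt{K/N}$, so the minimum in Theorem 3.3 is $sK/(jN)$. $\square$

### B.5 Proof of Corollary 3.5

We may assume that the protocol always returns at most $s$ indices. Take the law given by Theorem 3.2 with $j=0$.

The pooled best subset estimator is the first iterate of Algorithm 1 when one machine holds all $N$ observations. By Theorem 3.1(a), its excess risk is at most $C\sqrt{K/N}$ with probability at least $0.98$. The protocol returns its support with probability at least $1/2$. The conclusion of Theorem 3.2 holds with probability at least $3/4$.

These three events intersect, so $c\lambda_*\le C\sqrt{K/N}$. That is, $n+m+B/p\ge cN$. When $m$ and $n$ are large enough, $n+m\le cN/2$, and hence $B\ge cNp/2$. $\square$
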